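\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}

\title{Hysteresis and Phase Coexistence in the Acceleration/Braking Exclusion Process with Rare Braking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slow-to-start rules are expected to split the fundamental diagram of traffic into two branches. We prove this for the two-speed exclusion process of Furtlehner, Lasgouttes and Samsonov when braking is rare. The ring has $L$ empty sites, the braking rate $\delta$ tends to $0$ with the other rates fixed, $\delta L\to\kappa\in(0,\infty]$, and $\log L=o(\delta^{-1/5})$. Above an explicit density, free flow and a single macroscopic jam carry different fluxes, and both last for a time at least $\exp\bigl(c/(\delta\log^4(2+\delta L))\bigr)$. Below that density the flux relaxes in time $O(L)$ from every initial state. For finite $\kappa$ the mixing time above the threshold is $e^{\Theta(L)}$, and the steady state passes from free flow to congestion with a gap in the size of the largest cluster. At high density and for suitable $\delta$ of order $1/L$, the variance of the stationary flux stays bounded away from zero. The $1/L$ fluctuations found for product forms therefore do not extend to this process uniformly in the rates.
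\end{abstract}

\section{Introduction}

In simulations of traffic with a slow-to-start rule, the fundamental diagram (FD) has two branches: at a given density the flux depends on whether the road was initially free or jammed~\cite{VDR}. Furtlehner, Lasgouttes and Samsonov~\cite{FLS} introduced a minimal continuous time model of this mechanism, the acceleration-braking totally asymmetric exclusion process (ABTASEP). They observed hysteresis and large jams when the braking rate $\delta$ is small. For rings of $L$ queues with a product form they derived a large deviation FD, with a convex rate function and a flux variance of order $1/L$, and they used it as an approximation of the ABTASEP. They suggested that the formalism might extend beyond product forms, and left hysteresis for further study.

We prove two lower bounds which limit such an extension. Both concern the ABTASEP itself, in the limit $\delta\to0$, on rings at least of order $1/\delta$ in size and with $\log L=o(\delta^{-1/5})$. The first is a bound on the time needed to reach the steady state. Above an explicit density there are two branches, and each lasts longer than any power of $L$ (Theorem~\ref{th:hyst}). The threshold is sharp, and when $\delta L$ is bounded so is the order of the exponent. The second is a bound on stationary fluctuations when $\delta L$ is bounded. The steady state is then a mixture of two separated phases, and the variance of the flux can be of order one (Theorem~\ref{th:stat} and Corollary~\ref{cor:var}). We claim nothing about the limit $L\to\infty$ at fixed $\delta$, where macroscopic jams are expected to disappear~\cite{FLS}.

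The closest prediction is due to O'Loan, Evans and Cates~\cite{OEC}, for the related bus route model. By a two-particle approximation they found a jam lifetime exponential in the inverse of the small rate. They located the threshold by matching velocities, an argument which gives our threshold for $\delta L\to\infty$, and they noticed that short jams move faster. The rigorous results that we know are of two kinds. In~\cite{Blank,CFP,FR,SS} free cars move deterministically, so that free flow cannot produce a jam by itself. In the zero-range process with size-dependent rates of Grosskinsky and Sch\"utz~\cite{GS}, a discontinuous transition is read from an explicit product measure. The ABTASEP has a random free flow, no known invariant measure and no known monotone coupling.

Our method starts from the last passage representation of tandem queues~\cite{GW}, here with weights that depend on the passage times. A new jam forces a geodesic to run along a coordinate axis. Curvature of the limit shape keeps geodesics straight, an idea due to Newman~\cite{New}, and we show that rare braking can bend them only slightly each time the scale doubles. A similar logarithmic accumulation governs minimizers in bounded potentials~\cite{KKS}.

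Section~\ref{sec:model} defines the model and its representation. Section~\ref{sec:geo} contains the estimates on geodesics. Hysteresis is proved in Section~\ref{sec:hyst}, and the steady state is studied in Section~\ref{sec:stat}. The concentration estimates are proved in the appendix.

\section{The two-speed exclusion process}\label{sec:model}

\subsection{Model definition}

A ring carries $N$ cars, fast ($A$) or slow ($B$), and $L$ empty sites ($O$). With $\bar O$ standing for any car, the transitions are
\[
AO\xrightarrow{\ 1\ }OA,\qquad BO\xrightarrow{\ \mu_b\ }OB,\qquad
BO\xrightarrow{\ \gamma\ }AO,\qquad A\bar O\xrightarrow{\ \delta\ }B\bar O .
\]
The rates $0\le\mu_b<1$ and $\gamma>0$ are fixed. An unblocked slow car hops after a mean time $1+\theta$, and is then still slow with probability $q$, where
\[
\theta=\frac{1-\mu_b}{\mu_b+\gamma}>0,\qquad q=\frac{\mu_b}{\mu_b+\gamma}<1 .
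\]
The cluster of cars behind the $j$-th empty site is \emph{queue $j$}. Its size is $Q_j$, and $Q=\max_jQ_j$. The flux $\phi$ of a configuration is the total hopping rate of its unblocked cars divided by $N+L$. The \emph{throughput} $\lambda[t,t']$ is the number of hops during $[t,t']$ divided by $L(t'-t)$.

\subsection{Rare braking and the threshold density}

All limits are taken along sequences with $L\to\infty$ and
\begin{equation}\label{eq:regime}
\delta\to0,\quad N/L\to\rho\in(0,\infty),\quad \delta L\to\kappa\in(0,\infty],\quad \log L=o(\delta^{-1/5}).
\end{equation}
The density of cars tends to $d=\rho/(1+\rho)$, so a throughput $\lambda$ corresponds to a flux $(1-d)\lambda$. We put $a=1/d=1+1/\rho$ and
\[
\Lambda=\frac1{\delta\log^4(2+\delta L)} .
\]
Then $\log L=o(\Lambda)$, $\Lambda=O(L)$ and $\delta^{1/5}\Lambda\to\infty$. If $\kappa<\infty$, $\Lambda$ is of order $L$.

For $s>1$ and $0<w\le\infty$ let
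\begin{gather*}
s^*=\frac s{s-1},\qquad f(s)=\rho s-s^*,\\
p(w)=1-e^{-\kappa w},\qquad \tau(w)=1+\theta p(w),\qquad F(w)=f(\tau(w)).
\end{gather*}
Note that $f$ is increasing and $f(a)=0$. Informally, a jam in which cars wait a time $wL$ emits one car every $\tau(w)$ units of time, and each other queue then holds $1/(\tau(w)-1)$ cars on average. Conservation of cars reads $F(w)=w$. This suggests the threshold
\[
\rho_s(\kappa)=\inf_{w>0}\Bigl(\frac w{\tau(w)}+\frac1{\tau(w)-1}\Bigr).
\]
We have $\rho_s(\infty)=1/\theta$, and $\rho_s(\kappa)\to\infty$ as $\kappa\to0$.

If $\rho<\rho_s$, then $F(w)\le w-(\rho_s-\rho)$ for all $w$. If $\rho>\rho_s$, then $\{w:F(w)>w\}$ is a nonempty interval $(w_-,w_+)$, because $F$ is concave and bounded above. In that case we set
\[
\tau_+=\tau(w_+),\qquad Q_+=\frac{w_+}{\tau_+}=\rho-\frac1{\tau_+-1}>0 .
\]
In particular $1/\tau_+<d$.

\subsection{Relation to last passage percolation}

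Unroll the ring, with car $i+1$ behind car $i$. The \emph{cell} $(i,j)$, in row $i$ and column $j$, is the passage of car $i$ through queue $j$. It is identified with its translates by multiples of $(N,-L)$, and its \emph{level} is $\ell(i,j)=i+jN/L$. Let $T(z)$ be the time at which cell $z$ is completed, with $T=0$ on the set $\Omega_0$ of cells completed initially. If $\ell(z)\ge\ell(y)+N$, some translate of $y$ is coordinatewise below $z$, so that
\begin{equation}\label{eq:order}
\ell(z)\ge\ell(y)+N\ \Longrightarrow\ T(z)\ge T(y).
\end{equation}
We choose the labels so that $\{\ell\le0\}\subset\Omega_0\subset\{\ell\le N+1\}$.

Each class of cells receives an independent copy of $(\zeta,\sigma,\xi,\eta)$. Here $\zeta$ is exponential of rate $\delta$ and independent of the rest. The variable $\sigma$ is the first ring of a rate one clock. An unblocked slow car hops at a ring of the same clock with probability $\mu_b$, or with probability one once it has accelerated. Its hopping time is $\sigma+\xi$, and $\eta$ is the indicator that it is then still slow. Thus $\xi\ge0$ has an exponential moment, $\E\xi=\theta$ and $\E\eta=q$.

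Outside $\Omega_0$ the process is given by
\begin{align*}
W(i,j)&=\bigl(T(i-1,j)-T(i,j-1)\bigr)^+,\\
T(i,j)&=T(i,j-1)+W(i,j)+S(i,j),\qquad S=\sigma+b\,\xi .
\end{align*}
The cell is \emph{slow}, $b=1$, if the car enters the queue slow or if $\zeta<W$; otherwise $b=0$. The car leaves the queue slow if and only if $b\eta=1$.

A \emph{path} $\Gamma$ from $y$ to $z$ has steps $(1,0)$ and $(0,1)$. We write $z-y=(m,n)$ and $r=m+n$. Sums over $\Gamma$ omit $y$, and $S(\Gamma)=\sum_\Gamma S$. For paths outside $\Omega_0$ we have $T(z)-T(y)\ge S(\Gamma)$. Equality holds along \emph{geodesics}, which are traced backwards by stepping from $(i,j)$ to $(i-1,j)$ if $W(i,j)>0$, and to $(i,j-1)$ otherwise. Finally let $g(m,n)=(\sqrt m+\sqrt n)^2$. For every $s>1$,
\begin{equation}\label{eq:dual}
g(m,n)\le sm+s^*n,\qquad\text{with equality if } n=(s-1)^2m .
\end{equation}

\section{Estimates along geodesics}\label{sec:geo}

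\subsection{A typical event}

For a small parameter $\alpha>0$ set
\[
h=\alpha\Lambda,\qquad h'=\lfloor h/(4+4\theta)\rfloor,\qquad u=\alpha^2\Lambda,\qquad k=\lceil C_1u\rceil,
\]
where $C_1\ge1$ satisfies $q^{C_1}\le e^{-10}$. In each argument the other constants are chosen first, then $\alpha$ is taken small, then $L$ large. We write $o_\alpha(X)$ for a quantity bounded in modulus by $\omega X$, where $\omega$ is deterministic and $\lim_{\alpha\to0}\limsup_L\omega=0$. We abbreviate $\err(r)=o_\alpha(r+h)$. Note that $u$ and $k$ are $o_\alpha(h)$.

The cell $(i,j)$ is \emph{marked} if, for some $j'\le j$, we have $\zeta(i,j')<h$ and $\eta(i,j'')=1$ for all $j'\le j''<j$. Marks do not depend on the dynamics. A path is \emph{clean} if all its slow cells are marked, and \emph{thin} if $n\le k$. The \emph{delay}
\[
V(i,j)=T(i,j)-T(i,j-k)\ \ge\ W(i,j)
\]
is the time spent by car $i$ in its last $k$ queues.

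\begin{prop}\label{prop:typ}
Fix $M_0$ and finitely many values $v\in(0,\infty]$. For any initial state, with probability at least $1-e^{-u}$, the following hold for all cells and paths with levels in $[-N,e^u]$.
\begin{itemize}
\item[(a)] No $k$ consecutive cells of a row all have $\eta=1$, and $\sum_\Gamma(\sigma+\xi)\le C(r+u)$.
\item[(b)] The maximum of $\sum_\Gamma\sigma$ over the paths with given endpoints is $g(m,n)+\err(r)$. The sum of $1+\xi$ over the marked cells of any path is $\err(r)$. For $r\le M_0L$ both errors are at most $C(M_0)(\sqrt{\delta h}\,r+\sqrt{ur}+u)$.
\item[(c)] On a thin path outside $\Omega_0$, the sums of $\sigma+b\xi-1-\theta b$, of $b(\eta-q)$ and of $\ind{\zeta<W}-(1-e^{-\delta W})$ are $\err(r)$.
\item[(d)] A thin path with levels at least $2N$ has at most $p(v)r+\err(r)$ slow cells with $V\le vL$.
\end{itemize}
When $N\ge L$, the bounds in (a)--(c) do not depend on $\rho$.
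\end{prop}
\begin{proof} See Appendix~\ref{app}. \end{proof}

From now on we work on this event and below level $e^u$. It gives
\begin{align}
T(z)-T(y)&\ge g(m,n)-\err(r) &&\text{if } y\notin\Omega_0,\label{eq:low}\\
S(\Gamma)&\le g(m,n)+\err(r) &&\text{if $\Gamma$ is clean},\label{eq:clean}\\
S(\Gamma)&=r+\theta\textstyle\sum_\Gamma b+\err(r) &&\text{if $\Gamma$ is thin}.\label{eq:thin}
\end{align}
By (a) and~\eqref{eq:thin}, $\ell(z)/2-CL\le T(z)\le C(\ell(z)+L)$ outside $\Omega_0$. Levels of order $L$ are therefore passed in time $O(L)$, and the event covers all times up to $e^{u}/4$.

Put $D=T-a\ell$. There is $C_0=C_0(\rho)$ such that, if $y\notin\Omega_0$ and $R=\ell(z)-\ell(y)\ge C_0L$, then
\begin{equation}\label{eq:ring}
D(z)\ge D(y)-C_0L^2/R-\err(R).
\end{equation}
To see this, apply~\eqref{eq:low} to a translate of $y$ with $|m-\rho^2n|\le CL$, and use $am+a^*n-g(m,n)=(\sqrt{m/\rho}-\sqrt{\rho n})^2$.

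We record four further consequences.
\begin{itemize}
\item[(P1)] \emph{If $W(i,j)>h$, then $W(i',j)>0$ for $i-2h'\le i'\le i$.} Otherwise $W(i,j)$ is bounded by a sum of at most $2h'$ consecutive service times, which is less than $h$ by~\eqref{eq:thin}.
\item[(P2)] \emph{If at some time $Q_j\ge h$, the last car of queue $j$ has $W\ge Q_j/2$.} This follows from~\eqref{eq:thin}.
\item[(P3)] \emph{If a cell $(i,j)$ of level at least $2N$ is slow, then $\zeta(i,j')<W(i,j')$ for some $j'\in(j-k,j]$. If it is also unmarked, the last such $j'$ has $W(i,j')>h$.} This follows from (a).
\item[(P4)] \emph{If all geodesics above some level of order $L$ satisfy $S(\Gamma)\le am+a^*n+\err(r)$, then $\lambda[t,t+ML]=d+O(1/M)+o_\alpha(1)$ for $M$ large and $t\ge ML$.} Indeed, follow the geodesic from $(i',0)$ down to level $i-N$ and use~\eqref{eq:order}. Together with~\eqref{eq:ring} this gives $T(i',0)-T(i,0)=a(i'-i)+O(L)+\err(i'-i)$. In any time interval, the numbers of departures from two queues differ by at most $N$.
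\end{itemize}

\subsection{Straightness}

The next lemma is the origin of the scale $\Lambda$.

\begin{lem}\label{lem:straight}
Suppose that $W(i+1,j)>h$. Let $\Gamma$ be a clean geodesic ending at $(i,j)$ and starting outside $\Omega_0$, with $r\le M_0L$. Then $n=o_\alpha(r)$ and $S(\Gamma)\le m+\err(m)$.
\end{lem}
\begin{proof}
Let $\nu(l)$ be the fraction of steps $(0,1)$ among the last $l$ steps. By (P1), $\nu(l)=0$ for $l\le h'$. Let $l>h'$, and split the last $l$ steps into the last $l'=\lceil l/2\rceil$ steps and the others. We apply~\eqref{eq:low} to the whole and~\eqref{eq:clean} to both parts. The value of $g$ on the whole then exceeds the sum of its values on the parts by at most $C(\sqrt{\delta h}\,l+\sqrt{ul})$.

On the other hand $g=l\,(1+2\sqrt{\nu(1-\nu)})$, and $\sqrt{\nu(1-\nu)}+\nu^2$ is concave. So the same excess is at least $l\,(\nu(l)-\nu(l'))^2$. Hence
\[
|\nu(l)-\nu(l')|\le C\bigl((\delta h)^{1/4}+(u/l)^{1/4}\bigr).
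\]
Summing over successive halvings, and using $(\delta h)^{1/4}=\alpha^{1/4}/\log(2+\delta L)$, we get
\[
\nu(r)\le C(\delta h)^{1/4}\log\frac{M_0L}{h}+C\alpha^{1/4}\le C\alpha^{1/4}\log\frac1\alpha .
\]
The bound on $S(\Gamma)$ now follows from~\eqref{eq:clean}.
\end{proof}

\subsection{A recursion for the largest delay}

The next two results hold for any initial state and any number of jams.

\begin{lem}\label{lem:slope}
Let $\Gamma$ be a geodesic with levels at least $2N$, on which $V\le vL$. For fixed $s\ge\tau(v)$ we have $S(\Gamma)\le sm+s^*n+\err(r)$.
\end{lem}
\begin{proof}
Let $(i,j)$ be a slow unmarked cell of $\Gamma$. By (P3) and (P1) there is $j'\in(j-k,j]$ such that the backward geodesic cannot pass from column $j'$ to column $j'-1$ in rows $i-2h',\dots,i$. The $h'$ steps ending at $(i,j)$ therefore form a thin path.

Read $\Gamma$ backwards, and cut off such a piece whenever a slow unmarked cell is met. This gives at most $2r/h'+3$ pieces, each clean or thin. Clean pieces satisfy the bound by~\eqref{eq:clean} and~\eqref{eq:dual}. Thin pieces satisfy it by~\eqref{eq:thin} and (d). The errors add up to $\err(r)$.
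\end{proof}

For $\eps>0$ put $v_\eps=f(a+\eps)+\eps$ and $F_\eps(v)=\max(F(v)+\eps,v_\eps)$. Note that $v_\eps\to0$ as $\eps\to0$.

\begin{prop}\label{prop:delay}
There is $K=K(\eps,\rho)$ with the following property. Let $\ell(z)\ge2KL$, and let $\mathcal P$ be the set of cells with level in $[\ell(z)-KL,\ell(z))$.
\begin{itemize}
\item[(i)] If $V\le vL$ on $\mathcal P$, then $V(z)\le F_\eps(v)L$.
\item[(ii)] If $W\le h$ on $\mathcal P$, then $V(z)\le v_\eps L$.
\end{itemize}
\end{prop}
\begin{proof}
Put $s=\max(\tau(v),a+\eps)$ in case (i) and $s=a+\eps$ in case (ii). Let $y_r=z-(m_r,n_r)$ be the cell $r$ steps back along the geodesic, for $r\le M_0L$. The constant $M_0$ is chosen below, and $K$ is large compared with it. We have
\begin{equation}\label{eq:lin}
T(z)-T(y_r)\le sm_r+s^*n_r+o_\alpha(L).
\end{equation}
In case (i) this is Lemma~\ref{lem:slope}. In case (ii) it follows from (P3), \eqref{eq:clean} and~\eqref{eq:dual}. The cell $z$ itself contributes $O(u)$ by (a).

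At $r=M_0L$, comparison with~\eqref{eq:ring} gives $(a^*-s^*)n_r\le(s-a)m_r+2L$, and so
\[
n_r\le(a-1)(s-1)(m_r+2L/\eps).
\]
As $s-a\ge\eps$, the quantity $\psi_r=(s-1)^2(m_r-N)-(n_r+L)$ is positive at $r=M_0L$ when $M_0$ is large. Since $\psi_0<0$, there is an $r$ with $|\psi_r|\le C$.

We now go once around the ring. Apply~\eqref{eq:low} from the translate $y_r+(N,-L)$ to $z-(0,k)$. Up to $O(k)$, this displacement is in the equality case of~\eqref{eq:dual}. Thus
\[
T(z-(0,k))-T(y_r)\ge s(m_r-N)+s^*(n_r+L)-o_\alpha(L).
\]
Subtracting from~\eqref{eq:lin} gives $V(z)\le f(s)L+o_\alpha(L)$.
\end{proof}

\section{Hysteresis}\label{sec:hyst}

\subsection{The two branches}

In the \emph{uniform start} all cars are fast and evenly spread, that is $\Omega_0=\{\ell\le0\}$. In the \emph{jammed start} the cars $1,\dots,N$ are slow and stand in queue $0$.

\begin{theo}\label{th:hyst}
Assume~\eqref{eq:regime} and let $\eps>0$. There are $M,c>0$ such that, for $L$ large, each of the following holds with probability at least $1-e^{-c\Lambda}$, simultaneously for all $t\in[ML,e^{c\Lambda}]$.
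\begin{itemize}
\item[(i)] For any $\rho$, from the uniform start, $|\lambda[t,t+ML]-d|\le\eps$ and $Q(t)\le\eps\Lambda$.
\item[(ii)] For $\rho>\rho_s(\kappa)$, from the jammed start, $|\lambda[t,t+ML]-1/\tau_+|\le\eps$ and $|Q_0(t)/L-Q_+|\le\eps$, while every other queue holds at most $\eps\Lambda$ cars.
\item[(iii)] For $\rho<\rho_s(\kappa)$, from any initial state, $|\lambda[t,t+ML]-d|\le\eps$.
\end{itemize}
\end{theo}

\begin{proof}[Proof of (i)]
We show that $W\le h$ everywhere. Otherwise let $(i+1,j)$ be a cell of lowest level with $W>h$. All cars were initially fast, so the geodesic ending at $z=(i,j)$ is clean.

Suppose it can be followed back for $M_0L$ steps outside $\Omega_0$. By Lemma~\ref{lem:straight} these steps have weight at most $(1+o_\alpha(1))M_0L$ and span $(1+o_\alpha(1))M_0L$ levels. As $a>1$, this contradicts~\eqref{eq:ring} for $M_0$ large.

The geodesic therefore reaches $\Omega_0$ sooner. The lemma then gives $T(z)\le\ell(z)+\err(\ell(z))$, and (P1) gives $\ell(z)\ge h'$. Now apply~\eqref{eq:low} from a cell of bounded positive level, in the direction $m=\rho^2n$. This gives $T(z)\ge a\ell(z)-\err(\ell(z))$, a contradiction.

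So every geodesic is clean. The claims follow from (P2), and from (P4) with~\eqref{eq:clean} and~\eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $\eps'>0$. Iterating Proposition~\ref{prop:delay}(i) from $v=\infty$ gives, for each fixed $l$,
\begin{equation}\label{eq:iter}
V\le F_{\eps'}^{\,l}(\infty)\,L\qquad\text{at all levels above }(l+1)KL .
\end{equation}
If $\eps'<\rho_s-\rho$, the iterates reach $v_{\eps'}$ in finitely many steps. For small $\eps'$ we have $\tau(v_{\eps'})\le a$. This is clear when $\kappa<\infty$, and it follows from $\rho<1/\theta$ when $\kappa=\infty$. Lemma~\ref{lem:slope} with $s=a$ and (P4) conclude.
\end{proof}

\subsection{Downstream of a jam}

Many cars leave a jam slow, so the next queues are not a small perturbation of free flow. They remain stable because on average only a fraction $q<1$ of the slow cars stay slow when they hop. Write $Y(i',i)=\sum_{i'<l\le i}b(l,0)$. By~\eqref{eq:thin},
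\begin{equation}\label{eq:col}
T(i,0)-T(i',0)\ge i-i'+\theta Y(i',i)-\err(i-i').
\end{equation}

\begin{lem}\label{lem:strip}
Fix $\beta>0$, and a row $i_0$ such that $(i_0+1,0)\notin\Omega_0$. Let $z=(i,j)$ with $i>i_0$ and $0<j<L$, and assume $W\le h$ on $(i_0,i]\times(0,j]$. Let $y=(i',j')$ be the first cell in column $0$ or row $i_0$ on the backward geodesic from $z$, and assume $y\notin\Omega_0$. Then, for some $i_1\in[i',i]$,
\begin{equation}\label{eq:s1}
T(z)-T(y)\le i_1-i'+\theta q\,Y(i',i_1)+g(i-i_1,j-j')+\err(i-i'+L).
\end{equation}
If moreover $W(i+1,j)>h$, then
\begin{equation}\label{eq:s2}
T(z)-T(y)\le(1+\beta)(i-i')+\theta q\,Y(i',i)+\err(i-i').
\end{equation}
\end{lem}
\begin{proof}
Consider a slow unmarked cell of the geodesic, in row $l$. Its car left queue $0$ slow and has stayed slow since. So $b(l,0)\eta(l,0)=1$, and by (a) the cell lies in a column at most $k$.

Let $\Gamma_1$ be the part of the geodesic in columns at most $k$, ending in row $i_1$, and let $\Gamma_2$ be the rest. Either part may be empty. The path $\Gamma_1$ is thin, and by (b) and (c) it has at most $qY(i',i_1)+\err(i_1-i')$ slow cells. The path $\Gamma_2$ is clean. Hence~\eqref{eq:thin} and~\eqref{eq:clean} give~\eqref{eq:s1}.

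For~\eqref{eq:s2} we need $S(\Gamma_2)\le(1+\beta)m+\err(m)$, where $m=i-i_1$. Choose $M_0=M_0(\beta)\ge2$ such that $g(m,L)\le(1+\beta)m$ whenever $m\ge(M_0-1)L$. If $\Gamma_2$ has more than $M_0L$ steps, use~\eqref{eq:clean}. Otherwise use Lemma~\ref{lem:straight}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hyst}(ii)]
Fix $w\in(w_-,w_+)$ and $\beta=\theta(1-q)p(w)/2$. We prove by induction on the row $i\ge1$ that
\begin{equation}\label{eq:ind}
W(i,j)\le h\quad\text{for }0<j<L,\qquad\text{and}\qquad W(i,0)\ge wL\quad\text{if }i>N .
\end{equation}
Row $1$ has $W=0$. In particular, with $i_0=0$, the geodesics of Lemma~\ref{lem:strip} always stop in column $0$.

Assume~\eqref{eq:ind} up to row $i$. The first $N$ cars are slow, so (c) gives
\begin{equation}\label{eq:Y}
Y(i',i'')\ge p(w)(i''-i')-\err(i''-i'),\qquad i'\le i''\le i .
\end{equation}
Suppose that $W(i+1,j)>h$ for some $0<j<L$. Since $T(i,0)\le T(i,j)$, inequalities~\eqref{eq:col} and~\eqref{eq:s2} give
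\[
\theta(1-q)Y(i',i)\le\beta(i-i')+\err(i-i').
\]
By (P1) we have $i-i'\ge h'$, so this contradicts~\eqref{eq:Y}.

Next let $i\ge N$. Car $i+1$ enters queue $0$ at time $T(z)$, where $z=(i+1-N,L-1)$. Combine~\eqref{eq:s1} with~\eqref{eq:col}. By~\eqref{eq:Y}, the term $\theta(1-q)Y(i',i_1)$ absorbs the error proportional to $i_1-i'$. With $m=i+1-N-i_1$ we get
\[
T(z)\le T(i_1,0)+g(m,L)+\err(m+L).
\]
By~\eqref{eq:col}, \eqref{eq:Y} and~\eqref{eq:dual}, for any fixed $s\in(1,\tau(w))$,
\begin{equation}\label{eq:step}
W(i+1,0)\ge s(N+m)-g(m,L)-o_\alpha(L)\ge f(s)L-o_\alpha(L).
\end{equation}
We can choose $s$ with $f(s)>w$, because $F(w)>w$. This completes the induction.

For an upper bound we use~\eqref{eq:iter}, which holds for every $\rho$. The iterates decrease to the largest fixed point of $F_{\eps'}$, and this point tends to $w_+$ as $\eps'\to0$. Take $w$ close to $w_+$. Above a level of order $L$, both $W(i,0)/L$ and $V(i,0)/L$ are then as close to $w_+$ as we wish. Queue $0$ never empties, so by~\eqref{eq:thin}, \eqref{eq:Y} and (d) its departures have mean spacing as close to $\tau_+$ as we wish. This gives the throughput.

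If $i'$ and $i$ are the first and last cars of queue $0$ at time $t$, then
\[
T(i-1,0)-T(i',0)\le W(i,0),\qquad W(i+1,0)\le T(i,0)-T(i'-1,0).
\]
So $Q_0(t)/L$ is close to $w_+/\tau_+$. The other queues are bounded by (P2).
\end{proof}

\begin{cor}\label{cor:mix}
Assume~\eqref{eq:regime} and $\rho>\rho_s(\kappa)$. For $L$ large, the total variation mixing time is at least $e^{c\Lambda}$. If $\kappa<\infty$, it lies between $e^{cL}$ and $e^{CL}$.
\end{cor}
\begin{proof}
The value of $Q$ at time $e^{c\Lambda}$ distinguishes the two starts, which gives the lower bound.

For the upper bound, let a chosen car reach a prescribed site. By (a) this takes time $O(L)$ with high probability. Then require its hopping clock to stay silent until time $C'L$, which has probability at least $e^{-C'L}$. The other cars gather behind it in time $O(L)$, by the same bound on sums of $\sigma+\xi$. With probability at least $e^{-CL}$ they all brake, and the leader accelerates, within a further time $L$. A fixed state is thus reached at time $C'L$ from every state, with probability at least $e^{-CL}$. Doeblin's bound concludes.
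\end{proof}

\section{Fundamental diagram at steady state}\label{sec:stat}

The state constructed in the last proof is accessible from every state. Hence the stationary law $\pi$ is unique and depends continuously on $\delta>0$. We write $X_t$ for the configuration at time $t$.

\begin{theo}\label{th:stat}
Assume~\eqref{eq:regime} with $\kappa<\infty$. There are $x,\Delta>0$, uniform for $(\rho,\kappa)$ in compact subsets of $(0,\infty)^2$, such that the set $\cF=\{Q\le xL\}$ has the following properties.
\begin{itemize}
\item[(i)] For every $\eps>0$, $\pi(\eps L<Q\le xL)$ is exponentially small in $L$.
\item[(ii)] The two phases carry different fluxes:
\begin{align*}
\E_\pi[\phi;\cF]&=d(1-d)\,\pi(\cF)+o(1),\\
\E_\pi[\phi;\cF^c]&\le(d-\Delta)(1-d)\,\pi(\cF^c)+o(1).
\end{align*}
\item[(iii)] If $\rho<\rho_s(\kappa)$, then $\pi(\cF)\to1$.
\item[(iv)] There is $\rho_1(\kappa)<\infty$ such that $\pi(\cF)$ is exponentially small in $L$ if $\rho\ge\rho_1(\kappa)$.
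\end{itemize}
\end{theo}

The transition is thus of first order, in the sense that $Q/L$ cannot take small positive values. In the proof we use Proposition~\ref{prop:typ} for several values of $\alpha$ at once.

\subsection{Free flow is a trap}

\begin{lem}\label{lem:gron}
Let $M,\eps>0$. If $x$ is small enough and $Q(0)\le xL$, then with probability at least $1-e^{-cL}$ we have $W\le\eps L$ up to level $ML$.
\end{lem}
\begin{proof}
Let $i'\le i$ be the last row with $W(i',j)=0$. Then
\[
W(i,j)=\sum_{i'\le l<i}S(l,j)-\bigl(T(i,j-1)-T(i',j-1)\bigr).
\]
Except for the at most $xL$ cars initially in queue $j$, each car $l$ was served in queue $j-1$, and $b(l,j)\le b(l,j-1)+\ind{\zeta(l,j)<W(l,j)}$. We bound the first term from above and the bracket from below by (c). This gives
\[
W(i,j)\le(1+\theta)xL+\theta\delta\sum_{l<i}W(l,j)+o_\alpha(L).
\]
The sum has at most $ML$ terms. Gronwall's lemma yields $W\le Ce^{2\theta\kappa M}(x+o_\alpha(1))L$.
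\end{proof}

\begin{prop}\label{prop:trap}
There is $x>0$ with the following property. For every $\eps>0$ there are $M,c>0$ such that, from any state of $\cF$, with probability at least $1-e^{-cL}$,
\[
Q(t)\le\eps L\quad\text{and}\quad|\lambda[t,t+ML]-d|\le\eps\qquad\text{for all }t\in[ML,e^{cL}].
\]
\end{prop}
\begin{proof}
Fix $\eps_0$ such that $v=v_{\eps_0}$ satisfies $\tau(v)\le a$. Then $F(v)\le0$, so $F_{\eps'}(v)=v_{\eps'}$ for every $\eps'>0$. Fix the values of $K$ and $\alpha$ required by Proposition~\ref{prop:delay} for $\eps_0$.

By Lemma~\ref{lem:gron} we can choose $x$ so that $W\le h$ up to level $3KL$. Part (ii) of Proposition~\ref{prop:delay} gives $V\le vL$ between levels $2KL$ and $3KL$. Part (i) extends this bound, by induction, up to level $e^u$. These choices depend only on upper and lower bounds for $\rho$ and $\kappa$.

Now take $\eps'$ small, and a correspondingly smaller $\alpha$. This decreases $k$, hence $V$. One more application of part (i) gives $V\le v_{\eps'}L$ above a level of order $L$. We conclude by (P2), Lemma~\ref{lem:slope} with $s=a$, and (P4).
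\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stat}(i)--(iii)]
By stationarity and Proposition~\ref{prop:trap}, $\pi(\cF)\le\pi(Q\le\eps L)+e^{-cL}$. This is (i).

Stationarity also gives
\begin{equation}\label{eq:bal}
\P(X_0\notin\cF,\ X_t\in\cF)=\P(X_0\in\cF,\ X_t\notin\cF).
\end{equation}
Fix $M$, and take $t=M'L$ with $M'$ much larger. The right side of~\eqref{eq:bal} tends to $0$. By the strong Markov property, a process that visits $\cF$ before time $ML$ is in $\cF$ at time $t$ with high probability. So the probability of starting outside $\cF$ and visiting it before time $ML$ tends to $0$. Using~\eqref{eq:bal} again, the probability that $X_0$ and $X_t$ lie in different phases tends to $0$, uniformly for $t\le ML$.

Hops occur with intensity $(N+L)\phi(X_t)$. Hence, for $\mathcal A=\cF$ or $\cF^c$ and fixed $0\le M_1<M_2$,
\[
\E_\pi[\phi;\mathcal A]=(1-d)\,\E\bigl[\lambda[M_1L,M_2L];X_0\in\mathcal A\bigr]+o(1).
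\]
The throughput has a bounded second moment, so Proposition~\ref{prop:trap} gives the first line of (ii).

For the second line, suppose that the process stays outside $\cF$ during $[0,ML]$. Let $K$ be large, and let $t_l$ be the time at which all cells of level at most $lKL$ have been completed. If $l\ge1$ and $t_l\le ML$, then (P2) provides a cell $z_l$, in progress at time $t_l$, with $W(z_l)\ge xL/2$. By~\eqref{eq:order} its level lies in $[lKL,lKL+2N]$. Put $z_l'=z_l-(0,1)$. Using~\eqref{eq:ring} for the second inequality, we have
\[
D(z_l)\ge D(z_l')+xL/2-C,\qquad D(z_{l+1}')\ge D(z_l)-CL/K-o_\alpha(KL).
\]
For $K$ large, $D(z_l')$ therefore gains at least $xL/4$ at each step. Since $T(z_l')\le t_l\le ML$, we obtain
\[
\lambda[0,ML]\le\Bigl(a+\frac x{4K}\Bigr)^{-1}+O(K/M)\le d-\Delta
\]
for $M$ large. This proves (ii).

If $\rho<\rho_s$, Theorem~\ref{th:hyst}(iii) gives $\E_\pi\phi\to d(1-d)$, and (iii) follows from (ii).
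\end{proof}

\subsection{Condensation at high density}

We show that a jam can be created with probability $e^{-O(L/\rho)}$, and that it then lives for a time $e^{c_0L}$ with $c_0$ independent of $\rho$.

\begin{proof}[Proof of Theorem~\ref{th:stat}(iv)]
Put $s=(1+\tau(1))/2$ and $\tilde s=1+3/\rho$. Take $\rho\ge2$ so large that $f(s)\ge2$ and $\tilde s\le s$. The induction step for~\eqref{eq:ind}, with $w=1$ and this value of $s$ in~\eqref{eq:step}, uses only parts (a)--(c) of Proposition~\ref{prop:typ} and does not use~\eqref{eq:ring}. It therefore works with a value $\alpha=\alpha_0$ independent of $\rho$.

\emph{A modified process.} Let $i_0=M_1L$ and $i_2=M_2L$, where the integers $M_1$ and then $M_2$ are large, depending on $\rho$. In the $N$ cells $(i,0)$ with $i_0<i\le i_0+N$, replace the service time $\sigma$ by $\tilde s\sigma$ whenever $b=0$. Let $\tilde\P$ be the resulting law of the passage times. Its relative entropy with respect to $\P$ is at most
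\[
N(\tilde s-1-\log\tilde s)\le5L/\rho .
\]
Proposition~\ref{prop:typ} holds for the modified process with the same proof. Lower bounds on increments of $T$ remain valid, and so do upper bounds along paths that avoid the modified cells. Each modified cell has conditional mean service time at least $\tilde s$. So, as in (c), any $r$ consecutive modified cells take a time at least $\tilde sr-\err(r)$.

We start from a state of $\cF'=\{Q\le x'L\}$ and use a second value $\alpha_1\le\alpha_0$, small depending on $\rho$ and $M_2$. The proof of Lemma~\ref{lem:gron} treats each column separately, and needs only a lower bound on the preceding column. For $x'$ small it thus gives $W\le\alpha_1\Lambda$ in columns $1,\dots,L-1$ up to row $i_2$, and in column $0$ up to row $i_0$.

\emph{Rows up to $i_2$.} Here $\alpha=\alpha_1$. For $0\le j<L$, follow the geodesic from $(i_0,j)$ back to its last cell $y$ of level at least $2N$. It is clean by (P3), so $D(i_0,j)\le D(y)+o_\alpha(L)$. Applying~\eqref{eq:ring} from $y$ to $(i_0,0)$, we get for $M_1$ large
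\[
D(i_0,j)\le D(i_0,0)+L/4 .
\]
With~\eqref{eq:s1}, \eqref{eq:col} and~\eqref{eq:dual} for the slope $a$, this gives
\begin{equation}\label{eq:flat}
D(l,L-1)\le\max_{i_0\le i_1\le l}D(i_1,0)+L/2,\qquad i_0<l\le i_2 .
\end{equation}

We deduce by induction that $W(i,0)\ge L$ for $i_0+N<i\le i_2$. In the earlier rows above $i_0$, column $0$ takes a mean time at least $\tilde s=a+2/\rho$ per car. This holds either because the cell is modified or because $\tau(1)\ge\tilde s$. Hence
\[
D(i-1,0)\ge D(i_1,0)+2L-o_\alpha(L)\qquad\text{for }i_0\le i_1\le i-N .
\]
By~\eqref{eq:flat}, $W(i,0)\ge D(i-1,0)-D(i-N,L-1)-C\ge L$.

\emph{Rows beyond $i_2$.} Now $\alpha=\alpha_0$. Property~\eqref{eq:ind} holds with $w=1$ in the rows $(i_0+N,i_2]$. We continue its induction, using Lemma~\ref{lem:strip} with base row $i_0+N$.

The only new case is a geodesic that stops at a cell $y$ of the base row. There $T(y)\le C(\rho,M_1)L$, while the geodesic has crossed at least $i_2-i_0-2N$ rows. For $M_2$ large, replacing $T(y)$ by $T(i_0+N,0)$ costs at most $\alpha_0$ per row crossed. This is absorbed in the errors of~\eqref{eq:s1} and~\eqref{eq:s2}. So $W(i,0)\ge L$ for $i_0+N<i\le\exp(\alpha_0^2\Lambda)-N$.

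By~\eqref{eq:thin}, queue $0$ then holds at least $L/(2+2\theta)$ cars during $[t_1,e^{c_0L}]$. Here $t_1=O(L)$, and $c_0>0$ does not depend on $\rho$. We may assume $x'<1/(2+2\theta)$.

\emph{Back to the steady state.} Let $\mathcal E$ be the event that the process avoids $\cF'$ during $[t_1,e^{c_0L}]$. We have shown that $\tilde\P(\mathcal E)\to1$, uniformly over initial states in $\cF'$. The entropy inequality gives, for $L$ large,
\[
\P(\mathcal E)\ge\exp\Bigl(-\frac{5L/\rho+\log2}{\tilde\P(\mathcal E)}\Bigr)\ge e^{-6L/\rho}.
\]
The shifts of $\{X_0\in\cF'\}\cap\mathcal E$ by the multiples of $t_1$ in $[0,e^{c_0L}]$ are disjoint events. Therefore $\pi(\cF')\le t_1e^{(6/\rho-c_0)L}$, which is exponentially small for $\rho>6/c_0$. By (i), so is $\pi(\cF)$.
\end{proof}

\begin{cor}\label{cor:var}
Let $N/L\to\rho\ge\rho_1(1)$. There are braking rates $\delta_L$ of order $1/L$ for which $\pi(\cF)=1/2$ for all large $L$, and
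\[
\liminf_{L\to\infty}\Var_\pi(\phi)\ge\tfrac14\Delta^2(1-d)^2>0 .
\]
\end{cor}
\begin{proof}
Choose $\kappa_0<1$ with $\rho<\rho_s(\kappa_0)$, and take $x$ and $\Delta$ valid for $\kappa\in[\kappa_0,1]$. Then $\pi(\cF)$ tends to $1$ for $\delta=\kappa_0/L$ and to $0$ for $\delta=1/L$. By continuity it equals $1/2$ at some $\delta_L$ in between. Apply Theorem~\ref{th:stat}(ii) along subsequences on which $\delta_LL$ converges.
\end{proof}

\section{Conclusion and Perspectives}

In the regime~\eqref{eq:regime} the FD of the ABTASEP has a free branch $d(1-d)$ at every density, and a jammed branch $(1-d)/\tau_+$ above $\rho_s(\kappa)$. For the ratios $\mu_b=\gamma=1/10$ simulated in~\cite{FLS}, the threshold density for $\kappa=\infty$ is $d=2/11$. Above the threshold a stationary FD cannot describe all initial states at times polynomial in $L$. By Corollary~\ref{cor:var}, no bound $\Var(\phi)\le C/L$ can hold uniformly in $\delta$.

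Several questions remain open. The heuristic of~\cite{OEC} suggests lifetimes $e^{c/\delta}$ when $\kappa=\infty$, and we expect that the logarithm in $\Lambda$ and the exponent $1/5$ come from our method. We have not determined the steady state for $\kappa=\infty$. For finite $\kappa$ we have not shown that the congested stationary phase consists of a single jam of size $Q_+L$, nor that the weight $\pi(\cF)$ drops from one to zero at a single density.

\appendix
\section{Complement to Section~\ref{sec:geo}: proof of Proposition~\ref{prop:typ}}\label{app}

Since $\log L=o(u)$, there are at most $e^{5u}$ pairs of endpoints up to translation. It suffices to prove each estimate for given endpoints with failure probability $O(e^{-10u})$.

\paragraph{Part (a).} A run of length $k$ has probability $q^k\le e^{-10u}$. The second claim follows from Chernoff's bound and a union over at most $2^r$ paths.

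\paragraph{Part (b).} Suppose first that $r\le\min(N,L)/2$, so that the cells of the rectangle carry independent variables.

Let $G$ be the last passage time through an $m\times n$ array of standard exponential variables. It has the law of the squared norm of an $m\times n$ standard complex Gaussian matrix~\cite[Proposition~1.4]{Joh}. For $m\ge n\ge1$ and $1\le t\le\sqrt m$, \cite[Theorem~2]{LR} implies
\[
\P\bigl(|G/g(m,n)-1|\ge t/\sqrt m\bigr)\le Ce^{-ct}
\]
with absolute constants. So the median of $\sqrt G$ is within an absolute constant of $\sqrt m+\sqrt n$. Gaussian concentration of the norm then gives
\[
\P\bigl(|\sqrt G-\sqrt m-\sqrt n|>t\bigr)\le Ce^{-ct^2}.
\]
Taking $t=C\sqrt u$ yields an error $C(\sqrt{ur}+u)$. The conventions at the endpoints change only the constant.

For the marks we prove a square root bound, of the kind known for independent sparse weights~\cite{Mar}. Put $\chi=\delta h$, and fix $t>0$ so small that $e^{t\xi}$ is integrable and $\E[\eta\,e^{t(1+\xi)}]<1$. The sum of $1+\xi$ along a row, up to the first cell with $\eta=0$, then has a finite exponential moment of order $t$.

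Read an interval $I$ of a row from left to right. Its first cell inherits a mark with probability at most $\chi/(1-q)$. Each cell that inherits none starts a run of marks with probability at most $\chi$. By induction on $|I|$,
\[
\E\exp\Bigl(t\sum_I(1+\xi)\ind{\text{marked}}\Bigr)\le e^{C\chi(|I|+1)} .
\]

Tile the plane by squares of side $l=\lceil\chi^{-1/2}\rceil$. A path meets at most $r/l+3$ squares, and there are at most $2^{r/l+3}$ possible sets of squares. Such a set meets each row in an interval. It involves fewer than $N$ consecutive rows, and these are independent. The sum over it thus has exponential moment at most $e^{C(\sqrt\chi\,r+1)}$. Chernoff's bound gives the error $C(\sqrt\chi\,r+u)$.

Longer paths are cut into pieces whose length is of order $\min(N,L)$. For the upper bound we use the superadditivity of $g$. For the lower bound we take the cut points along the straight segment, at a rounding cost $O(\sqrt L)$ per piece. Since $\chi\le C\alpha$ and $u/L\le C\alpha^2$, the errors are as stated.

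\paragraph{Part (c).} Reveal the classes of cells by increasing level, and in each cell reveal $\zeta$ first. Then $W$ is known before $\zeta$, and $b$ is known before $(\sigma,\xi,\eta)$. Along a fixed path each of the three sums is a martingale with uniformly subexponential increments. For small $t$ and any $H>0$, it exceeds $Ctr+H/t$ in modulus with probability at most $2e^{-H}$.

The number of thin paths with a given start and $r$ steps is at most $(1+\sqrt\alpha)^r\alpha^{-k/2}$. Take $t=\alpha^{1/4}$ and $H=10u+\sqrt\alpha\,r+k\log(1/\alpha)$. The resulting error is
\[
C\alpha^{1/4}r+C\alpha^{3/4}\log(1/\alpha)\,h=\err(r).
\]
None of the constants so far depends on $\rho$ when $N\ge L$.

\paragraph{Part (d).} Fix a thin path and keep one of its cells in each row, which discards at most $k$ cells. For a kept cell $z=(i,j)$, let $\mathcal B_z$ be the event that the braking clock of car $i$ rings within the first $vL$ units of its cumulated waiting time in queues $j-k+1,\dots,j$. By (a), $\mathcal B_z$ occurs whenever $z$ is slow and $V(z)\le vL$.

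Condition on the cells coordinatewise below $(i-1,j)$ or below $(i,j-k)$, and on their translates. This determines the events of the earlier rows. As $k<L$, it reveals none of the cells $(i,j-k+1),\dots,(i,j)$. By lack of memory, $\mathcal B_z$ has conditional probability at most $1-e^{-\delta vL}=p(v)+o(1)$. The union bound of part (c) concludes. \qed

\end{document}
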